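\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{prop}[defi]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{Noisy Channels that Allow Commitment\\ but not Oblivious Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every discrete memoryless channel that can be used for bit commitment can also be used for oblivious transfer. We show that this fails once a cheater may know a little about the noise. For binary symmetric channels on which each cheater can remove a part of the noise, of random size, we find the exact threshold for oblivious transfer against passive cheaters. Beyond it, no number of channel uses yields even one transfer. Commitment against active cheaters survives some way beyond the threshold whenever the sender's advantage fluctuates and the receiver's does not. Its rate there can be arbitrarily close to one bit per use, and in an explicit range of parameters we determine the capacity.

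Against active cheaters, the separation also holds without side information, for a channel known only to be one of three discrete memoryless channels. The impossibility proof uses the ``less noisy'' order of wire--tap theory in place of the usual simulation argument.
\end{abstract}

\section{Introduction}

Alice and Bob are rival traders connected by a noisy radio link. On Monday Alice wants to make a sealed offer, which Bob cannot read and she cannot alter. On Tuesday Bob wants to buy one of her two reports without telling her which, and she wants to be sure that he gets only one. They have heard that the noise on the link makes both possible. But each suspects the other of owning better equipment. If the link is still good enough for Monday's task, is it good enough for Tuesday's?

The first task is commitment. The second is oblivious transfer, from which all secure two--party computation can be built~\cite{Kilian}. Cr\'epeau and Kilian~\cite{CK} obtained both from the binary symmetric channel. Winter, Nascimento and Imai~\cite{WNI} found the commitment capacity of every discrete memoryless channel, and showed that it is positive unless the channel is essentially noiseless or useless. The same channels were then shown to give oblivious transfer~\cite{CMW,NW}. So a perfectly known memoryless channel is good either for everything or for nothing.

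The authors of~\cite{WNI} asked for an extension to channels on which a cheater has an advantage. The standard model is the unfair channel of Damg{\aa}rd, Kilian and Salvail~\cite{DKS}. It allows commitment exactly when it cannot be simulated by noiseless communication, and oblivious transfer was constructed in parts of that range~\cite{DKS,DFMS,Wull}. If only the receiver has a better binary symmetric channel, every non--trivial case gives oblivious transfer~\cite{KMS,CDLR}. Commitment rates for such models are found in~\cite{CDN,BJMY,WHT}. As far as we know, impossibility in these models has always been proved by noiseless simulation, which excludes commitment too. This leaves open whether noise can have intermediate power, as a random oracle does for parties with a bounded number of queries~\cite{IR}.

We show that it can. Take a binary symmetric channel with crossover probability $0.4$. Let a cheating receiver be able to lower this to $0.1$, and let a cheating sender know the noise in advance at a random fortieth of the positions. The commitment capacity of this channel is about $0.184$ bits. Yet it does not allow a single oblivious transfer, nor a commitment from receiver to sender.

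The reason is that a cheater needs different things in the two tasks. To break oblivious transfer she has to \emph{estimate} a bit, and for this a few reliable observations are as good as many weak ones. To break a commitment she has to \emph{produce} a second word that correlates with the whole channel output, and for this a few reliable observations are of little use.

Section~\ref{sec:def} states the main result. Its proof occupies sections~\ref{sec:scheme} (commitment), \ref{sec:noOT} (impossibility) and~\ref{sec:tight} (the matching bounds). Section~\ref{sec:examples} gives examples, one of which allows commitment in both directions and still no oblivious transfer. Section~\ref{sec:other} treats larger alphabets and channels without side information, and section~\ref{sec:discussion} lists what remains open. A standard hashing argument is in the appendix.

\section{Definitions and main result}
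\label{sec:def}

Alphabets are finite, logarithms are binary, and bits are written as signs $\pm1$. A sign of mean $m$ has entropy
\begin{equation}
\label{eq:phi}
\phi(m)=H\Bigl(\frac{1+m}2,\frac{1-m}2\Bigr)=1-\log e\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)} .
\end{equation}

\begin{defi}
An \emph{unfair channel} is a discrete memoryless channel $W(z|x)$ from Alice to Bob, together with two channels $\mathsf S(s|x,z)$ and $\mathsf T(t|x,z)$. At each use a cheating Alice obtains the side information $S$, and a cheating Bob obtains $T$. Honest parties obtain neither.

In an \emph{unfair binary symmetric channel}, $Z=XN$ for a noise sign $N$ of mean $\theta\in(0,1)$. The side information depends on $N$ only, and is recorded as a conditional mean:
$$\E[N|S]=S,\qquad \E[N|T]=T .$$
The \emph{qualities} $|S|$ and $|T|$ are each required to be independent of $N$. Equivalently,
\begin{equation}
\label{eq:quality}
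\E\bigl[S\,\big|\,|S|\bigr]=\E\bigl[T\,\big|\,|T|\bigr]=\theta .
\end{equation}
\end{defi}

Thus a cheating Alice can remove part of the noise, and is left with crossover probability $(1-|S|)/2$. The channel is specified by $\theta$ and the laws of the two qualities, which are arbitrary finitely supported laws on $[\theta,1]$. Quality $\theta$ means no information, and quality $1$ means that the noise is known. Equal constant qualities give the passive unfair channel of~\cite{DFMS}.

On the binary symmetric channel we hand a cheater all side information before the protocol starts. This makes the positive results stronger. Among the negative results, only proposition~\ref{prop:upper} uses it.

A protocol interleaves $n$ uses of $W$ with any finite amount of noiseless two--way discussion, whose transcript is $\Pi$. The honest views $A$ of Alice and $B$ of Bob consist of the party's input and coins, $\Pi$, and $X^n$ or $Z^n$ respectively. A \emph{passive} cheater follows the protocol and looks at the side information. An \emph{active} cheater may do anything.

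For \emph{commitment} we use the definition of~\cite{WNI}, with active cheaters. After the commit phase the committer opens by sending a message and a claimed view, which the other party tests. The protocol is \emph{$\epsilon$--concealing} if, for every strategy of the other party, the data he holds before the opening have laws within total variation distance $\epsilon$ for any two messages. It is \emph{$\delta$--binding} if honest openings are rejected with probability at most $\delta$, and no strategy of the committer produces two accepted openings of different messages with probability above $\delta$. The capacity $C_{\rm com}$ is the supremum of the rates, in message bits per channel use, at which Alice can commit with $\epsilon,\delta\to0$.

In \emph{oblivious transfer} Alice holds signs $K_+,K_-$ and Bob a sign $C$, all uniform and independent. Bob outputs $\widehat K$. The protocol has \emph{error} $\epsilon$ if $\Pr\{\widehat K\ne K_C\}\le\epsilon$ in an honest run, and
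$$\E\bigl|\E[C\,|\,\text{cheating Alice's data}]\bigr|\le\epsilon,\qquad
\E\bigl|\E[K_+K_-\,|\,\text{cheating Bob's data}]\bigr|\le\epsilon .$$
The usual definitions imply these conditions, up to a constant factor in $\epsilon$.

Finally, for $0<y\le\theta$ put
$$F(y)=\inf_{\beta\ge0}\bigl\{\E\log(2\cosh\beta S)-\beta y\log e\bigr\}.$$
Let $\beta_*$ solve $\E[S\tanh\beta_*S]=\theta$. It is positive, and it is finite unless $|S|\equiv\theta$, in which case we set $\beta_*=\infty$. It attains the infimum at $y=\theta$, and the identity $\phi(\tanh u)=\log(2\cosh u)-u\tanh u\,\log e$ gives
$$F(\theta)=\E\,\phi(\tanh\beta_*S).$$

\begin{thm}
\label{thm:main}
For every unfair binary symmetric channel the following hold.
\begin{enumerate}
\item If $\E S^2\cdot\E T^2\ge\theta^2$, there is no oblivious transfer with error $1/11$, for any $n$, even against passive cheaters. If moreover $|T|$ is constant, Bob cannot commit to a bit with $\epsilon+6\delta<1$.
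\item If $\E S^2\cdot\E T^2<\theta^2$, there is oblivious transfer against passive cheaters with arbitrarily small error, and each party can commit at a positive rate.
\item In all cases
$$C_{\rm com}\ge\E\,\phi(T)-F(\theta),$$
with equality if $\max|T|\le\min\tanh(\beta_*|S|)$.
\end{enumerate}
\end{thm}

Without side information, part 3 is the formula $C_{\rm com}=\phi(\theta)$ of~\cite{WNI}. For equal constant qualities it is the formula of~\cite{CDN}, and the threshold in parts 1 and 2 is the simulation bound of~\cite{DKS}. There the thresholds for the two tasks coincide. Any fluctuation in the sender's quality pulls them apart.

\begin{cor}
\label{cor:sep}
Fix any $\theta$ and any non--constant $|S|$, and put $\tau_0=\theta/\sqrt{\E S^2}$. There is $\tau_1>\tau_0$ such that for every constant quality $|T|\in[\tau_0,\tau_1)$, Alice can commit at a positive rate, while Bob cannot commit and oblivious transfer is impossible.
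\end{cor}

\begin{proof}
We have $\theta<\tau_0<1$, and part 1 applies to every constant $|T|\ge\tau_0$. Put $m=\tanh\beta_*S$. From $\E[Sm]=\theta$ and Cauchy--Schwarz, $\E m^2\ge\tau_0^2$. By eq.~(\ref{eq:phi}), $\phi(m)$ is a decreasing and strictly concave function of $m^2$. Since $m^2$ is not constant,
$$F(\theta)=\E\phi(m)<\phi\bigl(\sqrt{\E m^2}\bigr)\le\phi(\tau_0).$$
Now use part 3 and the continuity of $\phi$.
\end{proof}

\section{A commitment scheme}
\label{sec:scheme}

We use the hashing protocol of~\cite{DKS}, in the form with two challenges from~\cite{CDN}. What we need of it is the following lemma, proved in the appendix.

\begin{lemma}
\label{lem:hash}
Let Alice transmit a uniform word $X^n\in\{\pm1\}^n$, and let Bob have a test which he can apply to a claimed word and his channel output. Suppose that, as $n\to\infty$:
\begin{enumerate}
\item The true word passes with probability $1-o(1)$.
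\item Whatever Alice transmits, with probability $1-o(1)$ her data determine a list of at most $2^{nR_0}$ words such that, given these data, each word outside the list passes with probability $o(1)$. The bounds are uniform over strategies and words.
\item A cheating Bob observes $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d.\ and $H(X|Y)\ge R_1$.
\end{enumerate}
Then every rate below $R_1-R_0$ is achievable. The protocol depends only on the transmission, the test, $R_0$ and the rate.
\end{lemma}

\begin{prop}
\label{prop:lower}
On an unfair binary symmetric channel, $C_{\rm com}\ge\E\phi(\sigma T)-F(\sigma\theta)$ for every $\sigma\in(0,1]$.
\end{prop}

\begin{proof}
Alice multiplies each $X_i$ by a private sign of mean $\sigma$ and sends the result. Bob accepts $x^n$ if $\sum_ix_iZ_i\ge n(\sigma\theta-\eta)$, where $\eta>0$ is small. Condition 1 of the lemma is clear. Condition 3 holds with $R_1=\E\phi(\sigma T)$, because $\E[X_i|Z_i,T_i]=\sigma Z_iT_i$.

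A cheating Alice knows $S^n$ and sends some word $\xi^n$. Given her data, the $Z_i$ are independent with means $v_i=\xi_iS_i$. Take the list
$$\mathcal L=\Bigl\{x^n:\ \sum_ix_iv_i\ge n(\sigma\theta-2\eta)\Bigr\}.$$
By Hoeffding's inequality, a word outside it passes with probability at most $e^{-n\eta^2/2}$. For every $\beta\ge0$,
\begin{equation}
\label{eq:list}
|\mathcal L|\le e^{-\beta n(\sigma\theta-2\eta)}\sum_{x^n}e^{\beta\sum_ix_iv_i}
=e^{-\beta n(\sigma\theta-2\eta)}\prod_i2\cosh\beta S_i .
\end{equation}
The right side does not depend on $\xi^n$. Choose a nearly optimal finite $\beta$, and then a small $\eta$. By the law of large numbers, condition 2 holds for any given $R_0>F(\sigma\theta)$.
\end{proof}

The choice $\sigma=1$ gives the inequality in part 3 of the theorem. For small $\sigma$, eq.~(\ref{eq:phi}) and $\cosh u\le e^{u^2/2}$ give
$$\E\phi(\sigma T)-F(\sigma\theta)\ge\frac{\sigma^2\log e}2\Bigl(\frac{\theta^2}{\E S^2}-\E T^2\Bigr)-O(\sigma^4).$$
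So Alice can commit at a positive rate in the situation of part 2.

The same holds for Bob, because the channel can be \emph{reversed}. Alice sends a uniform $X$. To transmit a sign $Y$, Bob announces $YZ$, and Alice multiplies this by $X$ to obtain $YN$. A cheating Alice learns only $YN$ and $S$, however she chose $X$. For a cheating Bob, $Z$ is independent of $(N,T)$, and his announcement amounts to a choice of $Y$. Hence proposition~\ref{prop:lower} applies to Bob with $S$ and $T$ exchanged.

\section{Ruling out oblivious transfer}
\label{sec:noOT}

Let $L$ and $L'$ be channels with the same input alphabet. We write $L\succeq L'$ if
$$\E\bigl(\E[U|L(Y)]\bigr)^2\ge\E\bigl(\E[U|L'(Y)]\bigr)^2$$
for every joint distribution of an input $Y$ and a real variable $U$, the outputs being generated from $Y$ alone. In words, $L$ gives the smaller mean square error in estimating anything. This is the $\chi^2$ form~\cite{MP} of the \emph{less noisy} order of K\"orner and Marton~\cite{KM}, although we use only the definition just given. The order has been used to rule out key agreement~\cite{GGK}. Here we apply it to both parties at once.

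A \emph{factorisation} of $W$ is a representation $W(z|x)=\sum_qW'(q|x)W''(z|q)$. Given the input and the output, the intermediate symbol $Q$ has law
\begin{equation}
\label{eq:Q}
\mathsf Q(q|x,z)=\frac{W'(q|x)W''(z|q)}{W(z|x)} .
\end{equation}
We consider only pairs with $W(z|x)>0$.

\begin{defi}
An unfair channel is \emph{quasi--trivial} if $W$ has a factorisation such that
\begin{itemize}
\item for every $x$, the channels with input $z$ satisfy $\mathsf S(\cdot|x,z)\succeq\mathsf Q(\cdot|x,z)$;
\item for every $z$, the channels with input $x$ satisfy $\mathsf T(\cdot|x,z)\succeq\mathsf Q(\cdot|x,z)$.
\end{itemize}
\end{defi}

If both cheaters could sample $Q$, the channel could be replaced by sending $Q$ noiselessly. The definition asks for less, and a cheater may well be unable to sample $Q$.

Given a factorisation and an honest run, draw the $Q_i$ independently from $\mathsf Q(\cdot|X_i,Z_i)$, and put $G=(\Pi,Q^n)$.

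\begin{lemma}
\label{lem:transfer}
If the parties' inputs are independent, then $A$ and $B$ are conditionally independent given $G$. If the factorisation shows the channel to be quasi--trivial, then for every real function $U$ of $(A,B)$,
$$\E\bigl(\E[U|G]\bigr)^2\le\min\Bigl\{\E\bigl(\E[U|A,S^n]\bigr)^2,\ \E\bigl(\E[U|B,T^n]\bigr)^2\Bigr\}.$$
\end{lemma}

\begin{proof}
For a fixed transcript, the probability of a pair of views has the form $f(A)g(B)\prod_iW(z_i|x_i)$. Multiplying by eq.~(\ref{eq:Q}) for every $i$ gives
$$\Bigl(f(A)\prod_iW'(q_i|x_i)\Bigr)\Bigl(g(B)\prod_iW''(z_i|q_i)\Bigr),$$
which proves the first claim.

For the second, condition on $A$, on $Q_1,\ldots,Q_{i-1}$ and on $S_{i+1},\ldots,S_n$. This fixes $X_i$. As an honest run uses no side information, $S_i$ and $Q_i$ are still generated from $Z_i$ alone, by the two channels that the definition compares. So replacing $S_i$ by $Q_i$ does not increase the second moment of the conditional mean of $U$. After $n$ replacements we condition on $(A,Q^n)$, of which $G$ is a function. The argument for Bob is the same.
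\end{proof}

\begin{prop}
\label{prop:noOT}
A quasi--trivial channel allows no oblivious transfer with error $1/11$, even against passive cheaters. If, in addition, Bob can compute $Q$ from $(Z,T)$, then he cannot commit to a bit with $\epsilon+6\delta<1$.
\end{prop}

\begin{proof}
Consider an oblivious transfer with error $\epsilon$, and put $c=\E[C|G]$ and $k=\E[K_+K_-|G]$. A conditional mean of a sign has its square bounded by its modulus, so lemma~\ref{lem:transfer} gives $\E c^2\le\epsilon$ and $\E k^2\le\epsilon$.

Given $G$, let $e_\pm$ be the least probability of error in guessing $K_\pm$. Multiplying the two best guesses shows that $e_++e_-\ge(1-|k|)/2$. Given $G$, the pair $(C,\widehat K)$ is independent of $(K_+,K_-)$, and each value of $C$ has probability at least $(1-|c|)/2$. Therefore
$$\epsilon\ge\Pr\{\widehat K\ne K_C\}\ge\E\,\frac{(1-|c|)(1-|k|)}4\ge\frac{1-2\sqrt\epsilon}4 ,$$
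which is false for $\epsilon=1/11$.

Now let Bob commit honestly to a uniform sign $K$. Concealment and lemma~\ref{lem:transfer} give $\E(\E[K|G])^2\le\epsilon$. Bob knows $G$, so he can draw a second view $B'$, with message $K'$, from the law of $B$ given $G$. By conditional independence, $(A,B')$ has the law of $(A,B)$. So both openings are accepted with probability at least $1-2\delta$, while $\Pr\{K\ne K'\}\ge(1-\epsilon)/2$. Binding requires $(1-\epsilon)/2-2\delta\le\delta$.
\end{proof}

The next lemma says that, for a given second moment, constant quality is the least informative. It is a version, for biased noise, of an extremal property of the binary symmetric channel noted in~\cite{RP}.

\begin{lemma}
\label{lem:jensen}
Let $S$ and $S_0$ be side information about $N$ as in eq.~(\ref{eq:quality}), with $|S_0|\equiv b$ and $\E S^2\ge b^2$. Then $S\succeq S_0$, as channels with input $N$.
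\end{lemma}

\begin{proof}
Since $\E[U|N]$ is an affine function of $N$, it suffices to compare the mean square errors in estimating $N$ itself, under every non--degenerate prior. Such a prior has density $(1+rN)/(1+r\theta)$ with respect to the true one, for some $|r|<1$. Under it, the law of $S$ has density $(1+rS)/(1+r\theta)$, and the conditional mean of $N$ is $(S+r)/(1+rS)$. With expectations under the true law, the mean square error is therefore
$$\frac{1-r^2}{1+r\theta}\,\E\,\frac{1-S^2}{1+rS}
=\frac{(1-r^2)(1-r\theta)}{1+r\theta}\,\E\,\frac{1-S^2}{1-r^2S^2}.$$
For the equality, multiply numerator and denominator by $1-rS$ and use eq.~(\ref{eq:quality}). The function $u\mapsto(1-u)/(1-r^2u)$ is decreasing and concave on $[0,1]$, so Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}, part 1]
Put $a=\sqrt{\E T^2}$ and $b=\theta/a$. Both lie in $[\theta,1]$, and $b^2\le\E S^2$. Write $N=N_1N_2$ with independent signs of means $a$ and $b$, and let $Q=XN_1$.

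Given $X$, knowing $Q$ is the same as knowing $bN_1$, which is side information of constant quality $b$. Given $Z$, it is the same as knowing $aN_2$, of constant quality $a$. By lemma~\ref{lem:jensen} the channel is quasi--trivial. If $|T|$ is constant we may take $T=aN_2$, and then $Q=Z\sgn T$. Apply proposition~\ref{prop:noOT}.
\end{proof}

\section{Matching bounds}
\label{sec:tight}

It remains to prove the equality in part 3 and the oblivious transfer in part 2. The first follows the plan of the converses in~\cite{WNI,CDN}. Its main point is the choice of Alice's attack.

\begin{prop}
\label{prop:upper}
Suppose that $\max|T|\le\min\tanh(\beta_*|S|)$. Then every $\epsilon$--concealing and $\delta$--binding commitment by Alice to $\ell$ bits satisfies
$$(1-\epsilon-3\delta)\,\ell\le n\bigl(\E\phi(T)-F(\theta)\bigr)+2 .$$
\end{prop}

\begin{proof}
Alice runs the protocol with a uniform message $K$. Whenever it tells her to send $X$, she draws a sign $D$ of mean $\tanh(\beta_*|S|)$ and sends $XD\sgn S$ instead. The effective noise $N'=DN\sgn S$ has mean $\E[S\tanh\beta_*S]=\theta$, so the views are those of an honest run. Moreover $Q=(|S|,XD)$ defines a factorisation of $W$, since $Z=XD\cdot N\sgn S$ and the last factor has mean $|S|$ given $Q$ and $X$.

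Alice knows $G$. She draws a second view, with message $K'$, from the law of $A$ given $G$. By the first part of lemma~\ref{lem:transfer}, both openings are accepted with probability at least $1-2\delta$. Hence $\Pr\{K\ne K'\}\le3\delta$, and Fano's inequality gives
\begin{equation}
\label{eq:fano}
H(K|G)\le1+3\delta\ell .
\end{equation}

Next we place Bob's side information in the same probability space. The variable $M=\tanh(\beta_*|S|)\,N\sgn S$ is a function of $(Q,Z)$, and $\E[N'|M]=M$. Both $M$ and $T$ have mean $\theta$, and $|T|\le r\le|M|$ for some $r>0$. Comparing a convex function $\psi$ with its chord through $\pm r$ shows that $\E\psi(T)\le\E\psi(M)$. By Strassen's theorem~\cite{Strassen}, this inequality for all convex $\psi$ implies that $T$ can be generated from $M$ in such a way that $\E[M|T]=T$. Do so at every use. Then $\E[N'|T]=T$, so $(K,B,T^n)$ has the same law as in an honest run.

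By concealment, $K$ can be coupled, with error probability at most $\epsilon$, to a uniform message independent of $(B,T^n)$. So $H(K|BT^n)\ge(1-\epsilon)\ell-1$. Together with eq.~(\ref{eq:fano}),
\begin{align*}
(1-\epsilon-3\delta)\ell-2&\le I(A\wedge Q^n|BT^n)\\
&=H(Q^n|BT^n)-\sum_iH(Q_i|X_iZ_iT_i)\\
&\le\sum_iI(X_i\wedge Q_i|Z_iT_i).
\end{align*}
The quantity $I(X\wedge Q|ZT)$ is concave in the law of $X$ and invariant under $X\mapsto-X$, so it is largest for uniform $X$. As $(Z,T)$ depends on $X$ only through $Q$, its value there is $H(X|ZT)-H(X|Q)=\E\phi(T)-F(\theta)$.
\end{proof}

For oblivious transfer we take parities and then discard most blocks. The second step resembles advantage distillation~\cite{Maurer} and its use for oblivious transfer in~\cite{HMSS}.

\begin{prop}
\label{prop:OT}
If $\E S^2\cdot\E T^2<\theta^2$, there is oblivious transfer against passive cheaters with arbitrarily small error.
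\end{prop}

\begin{proof}
To transmit a sign, Alice sends $L$ random signs with that product, and Bob multiplies the outputs. The individual signs tell neither party anything more. This gives a channel whose noise has mean $\vartheta=\theta^L$, and whose side information, again written $S$ and $T$, is the product of that for the $L$ uses. Its second moments are the $L$-th powers of the original ones. Call them $u^2$ and $w^2$, and put
$$\kappa=uw\vartheta/4,\qquad m=\lceil1/\kappa\rceil .$$
As $L\to\infty$ we have $uw/\vartheta\to0$. Hence $\kappa\to0$, $m\kappa\to1$ and $mu^2w^2\to0$.

Alice and Bob now pick private uniform signs $x$ and $y$. Over the new channel Alice sends $m$ independent signs $X_j$ of mean $ux/2$. Bob keeps the block with probability $\prod_j\frac12(1+wyZ_j/2)$, and announces his decision. For a kept block, $\Pr\{x,y\}$ is proportional to $(1+\kappa xy)^m$, which tends to $e^{xy}$. In the limit, $x$ and $y$ are the two ends of a binary symmetric channel whose noise has mean $\tanh1$.

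We claim that the cheaters learn nothing more. Given all of his data, Bob's natural log--likelihood ratio for $x$ is $\Lambda_B$, and given all of hers, Alice's for $y$ is $\Lambda_A$, where
$$\Lambda_B=\sum_j2\artanh(uZ_jT_j/2),\qquad\Lambda_A=\sum_j2\artanh(wX_jS_j/2).$$
Given $x$, $y$ and that the block is kept, the $m$ uses are i.i.d., with density $(1+wyZ_j/2)/(1+\kappa xy)\le2$ relative to their law given $x$. Under this law
$$\E\,\frac{uZ_jT_j}2=\frac{\kappa y+u^2w^2x/4}{1+\kappa xy},\qquad
\E\,\frac{wX_jS_j}2=\frac{\kappa x+u^2w^2y/4}{1+\kappa xy},$$
and both variables have second moment at most $u^2w^2/2$. Since $|\artanh v-v|\le v^2$ for $|v|\le1/2$, Chebyshev's inequality gives $\Lambda_B-2y\to0$ and $\Lambda_A-2x\to0$ in probability. The values $2y$ and $2x$ are the log--likelihood ratios of the limiting channel. So, up to $o(1)$ in total variation, the rest of each cheater's data can be generated from his or her own sign.

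Fix a protocol with error $\epsilon/2$ that uses the limiting channel, without side information, $n_0$ times~\cite{CK}. Each use can be implemented from a kept block, with Alice announcing her input multiplied by $x$. Choose $L$ so large that the $n_0$ approximations add at most $\epsilon/4$ to the error. Then send enough independent blocks that the risk of keeping fewer than $n_0$ adds at most another $\epsilon/4$.
\end{proof}

This completes the proof of theorem~\ref{thm:main}.

\section{Examples}
\label{sec:examples}

In these examples $|T|$ is constant, and Alice knows the noise with probability $\lambda$ and otherwise knows nothing. Thus $\E S^2=\lambda+(1-\lambda)\theta^2$, and $\beta_*$ solves
\begin{equation}
\label{eq:probe}
\lambda\tanh\beta_*+(1-\lambda)\theta\tanh\beta_*\theta=\theta .
\end{equation}

\medskip\noindent
{\bf 1. The channel of the introduction.} Here $\theta=0.2$, $|T|=0.8$ and $\lambda=1/40$. Since $\E S^2\cdot\E T^2=0.04096>\theta^2$, oblivious transfer is impossible. Eq.~(\ref{eq:probe}) gives $\tanh\beta_*\theta\approx0.897>|T|$, so the capacity formula is exact:
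$$C_{\rm com}\approx0.4690-0.2845\approx0.184 .$$
Oblivious transfer against passive cheaters becomes possible exactly when $\lambda$ drops below $3/128$.

\medskip\noindent
{\bf 2. Almost one bit per use.} For $0<t\le1/2$ take $\theta=t^4$, $|T|=t$ and $\lambda=t^6$. Then $\E S^2\cdot\E T^2\ge t^8=\theta^2$, so oblivious transfer is impossible and Bob cannot commit. Eq.~(\ref{eq:probe}) gives $\tanh\beta_*\theta\ge1-t^2$, so
$$C_{\rm com}\ge\phi(t)-\phi(1-t^2)\longrightarrow1\qquad(t\to0).$$
Both cheaters' information about the noise tends to zero, and its effect on the commitment rate disappears. It still excludes oblivious transfer altogether.

\medskip\noindent
{\bf 3. Both directions.} Give the parties the channel of example 2 and a second one with $S$ and $T$ exchanged. Alice commits over the first, and Bob over the reversal of the second, each at a rate close to $1$. The pair is a single unfair channel whose input and output include a label saying which one is used. Including this label in $Q$ shows that it is quasi--trivial. So commitment in both directions still does not give oblivious transfer.

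\section{Other channels}
\label{sec:other}

The separation is not peculiar to binary alphabets.

\begin{thm}
\label{thm:general}
Let $W$ have strictly positive transition probabilities and at least two distinct output distributions. Then there is side information $\mathsf S,\mathsf T$ with which Alice can commit at a positive rate and oblivious transfer is impossible.
\end{thm}

\begin{proof}
Pick an edge of the convex hull of the output distributions, and call two inputs giving its endpoints $\pm1$. By positivity, for $\theta<1$ close to $1$,
$$V_\pm=\frac{W_++W_-}2\pm\frac{W_+-W_-}{2\theta}$$
are probability distributions. On the inputs $\pm1$, then, $W$ is a binary symmetric channel with parameter $\theta$ followed by $V$. Choose $S$ and a constant $|T|$ for this inner channel as in corollary~\ref{cor:sep}, so that $\phi(T)>F(\theta)$, and let $Q$ be its intermediate symbol from section~\ref{sec:noOT}. For any other input $x$, let $Q=x$. Bob's side information is $Q$. Alice's is $S$ on the inputs $\pm1$, and nothing otherwise.

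This channel is quasi--trivial. Bob's condition holds with equality. For $x=\pm1$, both $S$ and $Q$ depend on the output only through the inner noise, so lemma~\ref{lem:jensen} gives Alice's condition. For other $x$, the symbol $Q$ is constant.

To commit, Alice uses the inputs $\pm1$, and $R_1=\phi(T)$. Choose functions $\psi,\chi$ of the output such that $\psi$ has mean $\pm1$ under $V_\pm$, while $\chi$ has mean $0$ on the edge and mean at least $1$ under every $W_x$ off the edge. Bob accepts $x^n$ if
$$\sum_ix_i\psi(Z_i)\ge n(\theta-\eta)\qquad\text{and}\qquad\sum_i\chi(Z_i)\le\eta n .$$
Grant a cheating Alice all of $S^n$ in advance. If she uses more than $2\eta n$ inputs off the edge, the second test fails except with exponentially small probability. Otherwise the conditional means $v_i$ of $\psi(Z_i)$ are bounded, and satisfy $|v_i|\le|S_i|$ at all but $2\eta n$ positions. The bound~(\ref{eq:list}), with $\sigma=1$, then holds up to a factor $e^{O(\eta n)}$. Lemma~\ref{lem:hash} gives every rate below $\phi(T)-F(\theta)$.
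\end{proof}

Against active cheaters we can do without side information. A \emph{compound channel} is a finite set of ordinary discrete memoryless channels. One of them is in force for the whole protocol, nobody is told which, and the protocol must meet its requirements under each.

\begin{thm}
\label{thm:compound}
For every $R<1$ there is a compound channel with three members, four inputs and five outputs, over which Alice can commit at rate $R$ and no oblivious transfer has error $1/11$ against active cheaters.
\end{thm}

\begin{proof}
For $0<t\le1/4$ put $a=t$, $b=t^3$, $\theta=ab$ and $\lambda=t^6$. Let $N$, $N_1$, $N_2$ be signs of means $\theta$, $a$, $b$. An input is a sign $x$ together with a mode, \emph{normal} or \emph{loud}. The three members are:
\begin{itemize}
\item $W_0$ ignores the mode. It outputs $0$ with probability $1/2$, and $xN$ otherwise.
\item $W_1$ outputs $x$ in loud mode. In normal mode it outputs $0$ with probability $1/(2-2\lambda)$, and $xN$ otherwise.
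\item $W_2$ ignores the mode. It outputs $Q=xN_1$, written in a separate two--letter alphabet.
\end{itemize}
Note that $W_0$ factors through $Q$: output $0$ with probability $1/2$, and $QN_2$ otherwise.

\emph{No oblivious transfer.} Under $W_2$, a cheating Bob performs this second stage himself. He produces an honest run over $W_0$ in which he knows $Q$. Under $W_1$, a cheating Alice uses the loud mode with probability $\lambda$, adding the noise $N$ herself, and uses the normal mode otherwise. She too produces an honest run over $W_0$. Her side information $S$ reveals a non--zero output with probability $2\lambda$, and is otherwise blank. By proposition~\ref{prop:noOT}, it is enough to show that $S\succeq Q$ as channels with input $Z$, for fixed $x$.

By symmetry take $x=1$. It suffices to find, for every function $g(Q)$, a function $g'(S)$ with the same conditional mean and no larger conditional variance given $Z$. Indeed, then $\E(U-g')^2\le\E(U-g)^2$ for every prior and every $U$. Every function of $Q$ is affine, so we need only treat $g=Q-a$. Its conditional mean is $0$ for $Z=0$. For $z=\pm1$,
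$$k_z:=\E[g|z]=\frac{zb(1-a^2)}{1+z\theta},\qquad\Var(g|z)=\frac{(1-a^2)(1-b^2)}{(1+z\theta)^2}.$$
Since $b\le a$, we get $k_z^2\le b^2\Var(g|z)=\lambda\Var(g|z)$. Put $g'=k_z/(2\lambda)$ if $S$ reveals $z$, and $g'=0$ if $S$ is blank. This has the right conditional means. Its conditional variance is $0$ for $Z=0$, and at most $k_z^2/(2\lambda)$ otherwise, as required.

\emph{Commitment.} Alice uses the normal mode. Bob passes any letter of the separate alphabet through the second stage, so that for Alice $W_2$ is the same as $W_0$. He accepts $x^n$ if at least $n(1/2-\lambda/4)$ outputs are $0$, and
$$\sum_i\bigl(x_iZ_i-\theta|Z_i|\bigr)\ge-\lambda n/4 .$$
Conditions 1 and 3 of lemma~\ref{lem:hash} hold under all three members, with $R_1=\phi(t)$.

Let a cheating Alice send the signs $\xi^n$. Under $W_1$, let $J$ be the set of her loud positions, and under the other two let $J$ be empty. If $|J|>2\lambda n$, the expected number of zeros is below $n(1/2-\lambda/2)$, and we take the empty list. Otherwise, consider a word $x^n$ at Hamming distance more than $8t^2n$ from $\xi^n$. It differs from $\xi^n$ in more than $6t^2n$ positions outside $J$. Each of these has a non--zero output with probability at least $1/4$, and so contributes at most $-\theta/2$ to the expected sum. The other positions outside $J$ contribute $0$, and those in $J$ at most $1$ each. The expected sum is therefore at most $2\lambda n-3\theta t^2n=-\lambda n$.

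By Hoeffding's inequality, the Hamming ball of radius $8t^2n$ around $\xi^n$ serves as the list, and $R_0=\phi(1-16t^2)$. Finally, $R_1-R_0\to1$ as $t\to0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Once the noise is imperfectly known, it need not be good either for everything or for nothing. A channel can support commitment at almost full rate, and hence coin tossing~\cite{Blum}, while giving no oblivious transfer. It can also support commitment in one direction only. In particular, showing that a channel cannot be simulated noiselessly does not show that it is sufficient for secure computation.

Several questions remain. We have the commitment capacity only under the condition in part 3 of theorem~\ref{thm:main}, and we have not located the exact point at which Alice's commitment becomes impossible when her quality fluctuates. Proposition~\ref{prop:OT} is proved for passive cheaters only, and uses the channel very wastefully. Finally, for unfair binary symmetric channels, quasi--triviality is necessary as well as sufficient for passive oblivious transfer to be impossible. We do not know whether this is so for all unfair channels.

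\appendix

\section{Proof of lemma~\ref{lem:hash}}

We may assume $R_0<R_1\le1$. Put $k=\lceil nR_0\rceil$, and let the message $K$ have $\ell=\lfloor nR\rfloor$ bits, where $R<R_1-R_0$.

\begin{quote}
\emph{Commit phase:} After the transmission, Bob sends a uniformly random function $g_1$ from words to $\{0,1\}^k$, and Alice returns $g_1(X^n)$. Bob then sends a uniformly random function $g_2$ from words to $\{1,\ldots,n^3\}$, and Alice returns $g_2(X^n)$. Finally she picks $f$ from a universal family of hash functions with $\ell$ output bits, and sends $f$ and $K\oplus f(X^n)$.

\emph{Reveal phase:} Alice sends $K$ and $X^n$. Bob checks her three messages and applies his test.
\end{quote}

Honest openings are accepted by condition 1.

For binding, note that the list is fixed before $g_1$ is drawn. The probability that some $n$ of its words share a value of $g_1$ is at most $\binom{2^k}n2^{-k(n-1)}\le2^k/n!$. Otherwise Alice's first answer leaves fewer than $n$ words of the list, and $g_2$ is injective on these except with probability $1/n$. Two accepted openings of different messages must use different words, so one of the words then lies outside the list. Bob's messages are independent of his channel output. By condition 2, each of Alice's two words is outside the list and accepted with probability $o(1)$.

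For concealment, fix the coins of a cheating Bob and a small $\eta>0$. With probability $1-o(1)$ we have $P(X^n|Y^n)\le2^{-n(R_1-\eta)}$. Condition on this event. Alice's first two answers take at most $2^kn^3$ values, so Bob's average probability of guessing $X^n$ from them and $Y^n$ is at most
$$p=2\cdot2^kn^3\,2^{-n(R_1-\eta)}$$
for large $n$. By the leftover hash lemma for average min--entropy~\cite{DORS}, $f(X^n)$ is within $\frac12\sqrt{2^\ell p}$ of being uniform and independent of these data and $f$. This tends to $0$ if $\eta<R_1-R_0-R$. \hfill$\Box$

\end{document}
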